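# A note on the critical density of multi-target detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work shows that the noise exponent in the sample complexity of multi-target detection (MTD) can depend on how densely the signal occurrences are packed. We treat the one-dimensional well-separated model with worst-case locations, a known distribution over a compact group, and a compact class of signals whose mean occurrence has a nonzero sum. There is a critical density, given by a variational formula, above which $O(\sigma^4)$ occurrences suffice and below which $\Omega(\sigma^6)$ are necessary. For non-uniform circular translations, Balanov, Kreymer and Bendory left a gap between these two rates. For signal length at least three, a generic known distribution, and any sufficiently large compact class of generic signals, we prove that each rate is exact on its own interval of densities. For an explicit pair of signals under uniformly random reflections, the critical density is $3/8$, and the sample complexity has order $\sigma^6$ below it, $\sigma^{16/3}$ at it, and $\sigma^4$ above it.

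## I. Introduction

In multi-target detection (MTD) [2], a signal $x\in\mathbb R^L$ is to be estimated from one long observation $y\in\mathbb R^{LM}$ of the form

$$y[j]=\sum_{t\in S}(g_t\cdot x)[j-t]+\varepsilon[j].\tag{I.1}$$

Here $S$ is a deterministic, unknown set of $N$ starting positions, and $g_t\cdot x$ is extended by zeros. The $g_t$ are independent draws from a distribution $\rho$ on a compact group $G\subset O(L)$, and $\varepsilon$ is independent white Gaussian noise of variance $\sigma^2$. We ask how fast $N$ must grow with $\sigma$ to recover the orbit of $x$, when the density $\gamma=N/M$ is held fixed.

**Motivation: non-uniform distributions.** MTD models cryo-electron microscopy (cryo-EM) at noise levels where particles cannot be located. When the locations are known, it becomes multi-reference alignment (MRA). In MRA over circular translations, a generic non-uniform distribution lowers the sample complexity from $\sigma^6$ to $\sigma^4$, even when the distribution is unknown [4]. It is natural to ask whether any gain survives without the locations.

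Balanov, Kreymer and Bendory [1] bound the sample complexity of MTD from below by that of MRA, and from above using autocorrelations with lags smaller than $L$. For non-uniform circular translations they obtain $\sigma^4$ and $\sigma^6$, respectively (see the remark after [1, Proposition V.1]). Later work compares MTD under random placements with an i.i.d. patch model [5], bounds its sample complexity under rotations [6], and gives off-grid recovery guarantees from the third-order autocorrelation [7]. In these results the exponent does not depend on the density.

**Contribution.** We show that, for a generic known $\rho$, neither end of the gap in [1] can be improved without reference to the density. The exponent jumps from 6 to 4 at a critical value. The lower bound goes beyond the reduction to MRA, and the upper bound goes beyond what lags smaller than $L$ can give. To our knowledge, no transition of this kind was previously known for MTD.

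Section II fixes the model. Section III studies the second-order autocorrelation at all lags and defines the critical density. Section IV states that the threshold is sharp for any compact group. Section V treats circular translations and reflections, and Section VI lists open questions. All proofs are in the appendix.

## II. Preliminaries

### A. Assumptions on the MTD model

We fix $0<\gamma<1/2$ and set $M=\lceil N/\gamma\rceil$. A set of integers is *$T$-separated* if distinct elements differ by at least $T$. A *placement* is a $2L$-separated set $S\subset\{0,\dots,LM-L\}$ of size $N$. This is the well-separated model of [1], whose maximal density is $1/2$. The estimator knows $N$, $\sigma$ and $\rho$.

We identify a vector $v$ with the polynomial $v(z)=\sum_jv[j]z^j$ and write $\tilde v(z)=v(1/z)$. Norms of polynomials are norms of their coefficient vectors. For $X=g\cdot x$ with $g\sim\rho$, put

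$$\mu_x=\mathbb EX,\qquad m_x=\mu_x(1),\qquad A_x=\mathbb E[X\tilde X],\qquad Q_x=\mu_x\tilde\mu_x .$$

We call $m_x$ the *mass*. Note that $A_x$ is the mean of the autocorrelation, whereas $Q_x$ is the autocorrelation of the mean. Throughout, $x$ belongs to a compact set $\Theta\subset\mathbb R^L$ on which $m_x\neq0$.

### B. Sample complexity definition

We use the loss of [1], in the worst case over signals and placements.

**Definition II.1 (Sample complexity).** Let

$$\mathsf{MSE}^*(\sigma,N)=\inf_{\hat x}\ \sup_{x\in\Theta}\ \sup_S\ \frac{\mathbb E\min_{g\in G}\|g\cdot\hat x(y)-x\|^2}{\|x\|^2},$$

and let $N^*$ be the least $N$ with $\mathsf{MSE}^*\le\epsilon$. The following conventions refer to all sufficiently large $\sigma$.

- $N^*\lesssim\sigma^k$ means that for every $\epsilon>0$ there is $c$ such that $\mathsf{MSE}^*\le\epsilon$ whenever $N\ge c\sigma^k$.
- $N^*\gtrsim\sigma^k$ means that there are $\epsilon,c>0$ such that $\mathsf{MSE}^*>\epsilon$ whenever $N\le c\sigma^k$.
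- $N^*\asymp\sigma^k$ means that both hold.

Constants may depend on $L,G,\rho,\Theta$ and $\gamma$.

## III. Autocorrelation analysis at all lags

The first two autocorrelations with lags smaller than $L$ reveal exactly $m_x$ and $A_x$.

**Definition III.1 (Twins).** Signals $x,x'$ are *twins* if they lie in different orbits, $m_x=m_{x'}$, and $A_x=A_{x'}$.

Longer lags couple different occurrences, so they also depend on the placement.

**Definition III.2 (Stationary placement).** A *stationary placement* is a random $2L$-separated set $S\subset\mathbb Z$ with a shift-invariant law. Its *intensity* is $p=\mathbb P(0\in S)$, its *density* is $Lp$, and its *pair series* is

$$F(z)=\sum_{t\ge2L}\mathbb P(0\in S,\ t\in S)\,z^t .$$

The laws of stationary placements form a weakly compact set, on which $p$ and each coefficient of $F$ are continuous. Under a stationary placement, the noiseless observation has mean $pm_x$. Its second-order autocorrelation at lag $h\ge0$ is

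$$(pA_x+Q_xF)[h].\tag{III.1}$$

This is the decoupling formula of small-angle scattering [8]. Pair terms also appear in [3], where they correct short lags for closely spaced occurrences.

The two terms of (III.1) occupy the disjoint ranges $h<L$ and $h>L$. Twins can therefore be confused at second order only if a change in $F$ compensates for the change in $Q_x$.

**Definition III.3 (Critical density).** For twins $x,x'$, let $\gamma_c(x,x')$ be the largest common density of two stationary placements whose pair series satisfy

$$Q_xF=Q_{x'}F'.\tag{III.2}$$

Let $\gamma_c(\Theta)$ be the supremum over twins in $\Theta$, or $0$ if there are none.

The largest density exists by compactness, since the empty placement is allowed. The extreme values have an algebraic description.

**Proposition III.4.** *Let $x,x'$ be twins of nonzero mass. Then:*

1. *$\gamma_c(x,x')=1/2$ if and only if $Q_x=Q_{x'}$.*
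2. *$\gamma_c(x,x')=0$ if and only if the rational function $Q_x/Q_{x'}$ has a zero or a pole in the real interval $(0,1)$.*

## IV. The density threshold

Our main result is that (III.2) decides whether $\sigma^4$ occurrences suffice.

**Theorem IV.1.** *Under the assumptions of Section II-A:*

1. *If $\gamma>\gamma_c(\Theta)$, then $N^*\lesssim\sigma^4$.*
2. *If $\gamma<\gamma_c(\Theta)$, then $N^*\gtrsim\sigma^6$.*
3. *If $\Theta$ contains two signals of equal mass in different orbits, then $N^*\gtrsim\sigma^4$ at every density.*

The difficulty is in item 2. Placements satisfying (III.2) may have long-range order, which an estimator can exploit, so matching autocorrelations do not by themselves give a lower bound. Cutting the placements into independent pieces removes the order but breaks (III.2). We restore the identity exactly, at an arbitrarily small cost in density.

We also use the following upper bound, which is [1, Proposition III.4] for order three. Appendix B verifies it in the form of Definition II.1.

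**Proposition IV.2 ([1]).** *If the numbers $\mathbb E\sum_jX[j]X[j+h_1]X[j+h_2]$, $0\le h_1,h_2<L$, determine the orbit within $\Theta$, then $N^*\lesssim\sigma^6$.*

## V. Sample complexity bounds

### A. MTD with non-uniform circular translations

**Proposition V.1.** *Let $L\ge3$ and let $G=\mathbb Z_L$ act by circular translations. For every known $\rho$ outside a proper algebraic subset of the simplex, there is a set $\Omega_\rho\subset\mathbb R^L$, whose complement lies in a proper algebraic subset, with the following properties.*

1. *Every $x\in\Omega_\rho$ has a twin, and all its twins lie in $\Omega_\rho$.*
2. *For every compact $\Theta\subset\Omega_\rho$ with nonempty interior, $\gamma_c(\Theta)<1/2$ and*
$$N^*\asymp\begin{cases}\sigma^6,&0<\gamma<\gamma_c(\Theta),\\ \sigma^4,&\gamma_c(\Theta)<\gamma<1/2.\end{cases}$$
3. *For twins $x,x'\in\Omega_\rho$, we have $\gamma_c(x,x')>0$ if and only if neither $\mu_x$ nor $\mu_{x'}$ has a positive real root. This holds whenever $\|x-\bar x\mathbf 1\|<\bar x$, where $\bar x$ is the average entry of $x$.*

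Both regimes in item 2 are thus nonempty as soon as $\Theta$ contains a signal from the cone in item 3 and one of its twins. For such a class, the criterion of [1] gives nothing better than $\sigma^6$, because twins agree to second order at lags smaller than $L$.

Item 3 also shows that generic signals do not all behave alike. If the first and last entries of $\mu_x$ have opposite signs, then $\mu_x$ has a positive root. Such a signal can be told apart from each of its twins with $O(\sigma^4)$ occurrences at every density.

**Remark V.2.** Knowledge of $\rho$ matters here. The proof of the lower bound uses only the laws of the occurrences under two hypotheses with different orbits. Reversing both $x$ and $\rho$ preserves $m_x$, $A_x$ and $Q_x$. If this mirror image is an admissible hypothesis with a different orbit, then $\sigma^6$ is necessary at every $\gamma<1/2$.

### B. MTD with reflections

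The transition also occurs under a uniform distribution. In the next example we can locate it exactly and find the rate at the critical point.

**Proposition V.3.** *Let $L=3$, let $G=\mathbb Z_2$ act by reversal, and let $\rho$ be uniform. For $\Theta=\{(2,3,-2),\ (-1,0,4)\}$,*

$$N^*\asymp\begin{cases}\sigma^6,&0<\gamma<3/8,\\ \sigma^{16/3},&\gamma=3/8,\\ \sigma^4,&3/8<\gamma<1/2.\end{cases}$$

The two signals have different means, so the reduction to MRA gives only $\sigma^2$ for this class.

## VI. Outlook

**The critical point.** Theorem IV.1 does not determine the rate at $\gamma=\gamma_c$. We do not know whether $16/3$ is the typical exponent there.

**Algorithms.** The $\sigma^4$ estimator uses finitely many lags, but their number comes from a compactness argument. An efficient estimator, and a method for computing $\gamma_c$ in general, remain open.

**Cryo-EM.** Formula (III.1) holds in any dimension. Our analysis relies on the ordering of points on a line, and we have not proved a threshold for two-dimensional micrographs.

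## Appendix: Proofs

Primes refer to the second signal and never denote derivatives.

### A. Proof of Proposition III.4

A window of $2L$ consecutive sites holds at most one point. At density $1/2$ it holds one point on average, so the placement is a uniformly shifted copy of $2L\mathbb Z$. At this density $F=F'\neq0$, which proves item 1.

If $p>0$, then $F\neq0$, since a stationary set with at most one point is empty. Thus $F$ and $F'$ converge and are positive on $(0,1)$. By (III.2), $Q_x/Q_{x'}=F'/F$ has no zero or pole there.

For the converse, assume there is no such zero or pole. The construction below is used again in Appendix C.

Start from $\nu=\mu_x/m_x$ and $\nu'=\mu_{x'}/m_x$, with powers of $z$ removed. If $\nu\tilde\nu$ and $\nu'\tilde\nu'$ share a root, then $\nu$ has a real irreducible factor $f$, with $f(1)=1$, such that $f$ or its reversal divides $\nu'$. Cancel these factors and repeat. We end with $\nu(1)=\nu'(1)=1$ and coprime Laurent polynomials

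$$R=\nu\tilde\nu,\qquad R'=\nu'\tilde\nu',\qquad R/R'=Q_x/Q_{x'} .$$

By the assumption and the symmetry $z\mapsto1/z$, both $\nu$ and $\nu'$ are positive on $[0,\infty)$.

Pólya's theorem [9] states that if a real polynomial $f$ is positive on $[0,\infty)$, then all coefficients of $(1+z)^kf$ are positive for large $k$. Apply it to $\nu(2z)$ and $\nu'(2z)$. With $w=((2+z)/3)^k$, the polynomials

$$\alpha=\nu'w,\qquad\alpha'=\nu w$$

have positive coefficients summing to one. We regard them as probability laws on $\{0,\dots,a\}$ and $\{0,\dots,a'\}$, where $a,a'$ are their degrees. They satisfy

$$R\,\alpha\tilde\alpha=R'\,\alpha'\tilde\alpha'.\tag{A.1}$$

Let $r=\max(\deg\nu,\deg\nu')$, take $k\ge2L+r$, and put $T=2L+k+r$. Then

$$a+2L\le T\le2a,\qquad a'+2L\le T\le2a'.\tag{A.2}$$

Shift $T\mathbb Z$ uniformly, and move its points independently by offsets of law $\alpha$. This is a stationary placement with $F=T^{-1}\alpha\tilde\alpha\sum_{h\ge1}z^{hT}$. Do the same with $\alpha'$. By (A.1) the two placements satisfy (III.2), so $\gamma_c(x,x')\ge L/T>0$. ∎

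### B. Proof of Theorem IV.1, item 1, and Proposition IV.2

For a signal and a stationary placement, let $\Psi_J$ be the vector consisting of $pm_x$ and the numbers (III.1) for $0\le h\le J$.

Fix $\eta>0$. We claim there is $J$ with the following property. If two signals in $\Theta$ have orbits at distance at least $\eta$, and their placements have densities within $1/J$ of $\gamma$, then $\|\Psi_J-\Psi_J'\|_\infty>1/J$.

Otherwise, let $J\to\infty$ along a subsequence on which the signals and laws converge. The limits have density $\gamma$, different orbits, equal means, and equal values of (III.1) at all lags. They are twins satisfying (III.2), which contradicts $\gamma>\gamma_c(\Theta)$.

Repeat the true placement with period $LM+2L$ and shift it uniformly. This gives a stationary placement of density $\gamma+O(1/N)$. With $y$ padded by zeros, the statistics

$$\frac1{LM}\sum_ty[t],\qquad\frac1{LM}\sum_ty[t]y[t+h]-\sigma^2\mathbf 1_{h=0}\quad(0\le h\le J)$$

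estimate its $\Psi_J$ with bias $O_J(1/N)$. Their variances are $O_J(\sigma^4/N)$, because parts of $y$ at distance at least $L$ are independent.

Return the lexicographically first signal in $\Theta$ that fits these statistics within $1/(2J)$, using some stationary placement of density within $1/J$ of $\gamma$. If none fits, return a fixed signal. With probability $1-O_J(\sigma^4/N)$ the true signal fits, and then the error is below $\eta$. The loss is bounded on $\Theta$, so item 1 follows.

For Proposition IV.2, a window of length $L$ meets at most one occurrence. Hence $N^{-1}\sum_ty[t]y[t+h_1]y[t+h_2]$ is unbiased for the stated numbers, once we subtract $\sigma^2N^{-1}\sum_ty[t]$ for each pair of equal indices among $0,h_1,h_2$. Its variance is $O(\sigma^6/N)$ for every placement. By compactness, orbits at distance at least $\eta$ give values that are uniformly separated, and the same fitting argument applies. ∎

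### C. Proof of Theorem IV.1, items 2 and 3

A *cluster of length $\ell$* is a random $2L$-separated subset $C$ of $\{0,\dots,\ell-2L\}$. Put

$$\lambda_C=\mathbb E\sum_{t\in C}z^t,\qquad F_C=\mathbb E\sum_{t,u\in C,\ t<u}z^{u-t}.$$

To *concatenate* clusters, we draw them independently and put them on consecutive intervals of their lengths. The result is a cluster. An *optional point* is a cluster that is empty with probability $1/2$ and has exactly one point otherwise.

**Lemma A.1.** *Let $x,x'\in\Theta$ have equal mass and different orbits. Let $C,C'$ be clusters of length $\ell$, each a concatenation ending with an optional point. Suppose that $\mathbb E|C|=\mathbb E|C'|=\bar k$ and $L\bar k/(\ell+1)>\gamma$. Then $N^*\gtrsim\sigma^4$. If, in addition, $x,x'$ are twins and*

$$Q_x\lambda_C\tilde\lambda_C=Q_{x'}\lambda_{C'}\tilde\lambda_{C'},\qquad Q_xF_C=Q_{x'}F_{C'},\tag{A.3}$$

*then $N^*\gtrsim\sigma^6$.*

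**Lemma A.2.** *If $x,x'\in\Theta$ are twins and $\gamma<\gamma_c(x,x')$, there are clusters satisfying all the conditions of Lemma A.1.*

These lemmas give item 2. For item 3, take $C=C'$ to be a long run of points at spacing $2L$, followed by an optional point.

It remains to prove the lemmas. We use a standard moment expansion from the MRA literature [4], [10].

**Lemma A.3.** *Let $Z,Z'$ be random vectors of norm at most $\kappa\sigma$, with $\mathbb EZ=0$. Let $P,P'$ be their laws after adding $\mathcal N(0,\sigma^2I)$ noise, and let $\Delta_k=\mathbb EZ^{\otimes k}-\mathbb EZ'^{\otimes k}$. Then*

$$\mathrm{KL}(P'\|P)\le\chi^2(P'\|P)\le e^{\kappa^2/2}\sum_{k\ge1}\frac{\|\Delta_k\|_F^2}{k!\,\sigma^{2k}} .$$

*Proof.* The density of $P$ relative to pure noise is $\mathbb E\exp(\langle y,Z\rangle/\sigma^2-\|Z\|^2/2\sigma^2)$. It is at least $e^{-\kappa^2/2}$ by Jensen's inequality. Under pure noise, the likelihood ratios of two fixed vectors $u,v$ have inner product $e^{\langle u,v\rangle/\sigma^2}$. Expanding this exponential shows that the series equals the squared $L^2$ distance between the two relative densities. ∎

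**Proof of Lemma A.1.** By Le Cam's two-point method, it suffices to find priors on placements, one for each signal, under which the observations have total variation distance at most $1/2$. If $N\le c_0\sigma^2$ with $c_0$ small, any fixed placement works, since the divergence is $O(N/\sigma^2)$. Assume $N>c_0\sigma^2$.

*Step 1: blocks.* Set $B=\lceil N/\sigma^2\rceil$ and $n=\lfloor LM/B\rfloor-\ell$, so that $n$ has order $\sigma^2$. We fill $B$ consecutive blocks of length $n+\ell$ independently.

Let $(u_t)$ be the indicator sequence of a stationary renewal process with gaps uniform on $\{\ell,\ell+1\}$. Its intensity is $q=1/(\ell+1/2)$. Choose a Lipschitz function $\vartheta:\mathbb R\to[0,1]$, vanishing outside $(0,1)$, with $Lq\bar k\int\vartheta>\gamma$. Keep each renewal point $t$ independently with probability $\vartheta_t=\vartheta(t/n)$, and start an independent copy of $C$ at each kept point.

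For large $\sigma$, the expected number of points in all blocks is at least $N$. Multiply $\vartheta$ by a factor at most one to make it exactly $N$. Use the same construction with $C'$ for $x'$.

*Step 2: the divergence of a block.* Let $W,W'$ be the noiseless blocks, and set $Z=W-\mathbb EW$ and $Z'=W'-\mathbb EW$. Their entries are bounded, so their norms are $O(\sigma)$. The renewal process is a function of an irreducible aperiodic finite Markov chain. Therefore bounded functions of the entries up to $i$ and of the entries from $i+h$ onward have covariance $O(e^{-ch})$, uniformly in $n$.

We have $\mathbb EW[i]=q\vartheta_i\bar km_x+O(1/n)$, and likewise for $W'$. So the entries of $\Delta_1$ are $O(1/n)$, and $\|\Delta_1\|^2=O(1/n)$.

Let $Y=\sum_{t\in C}z^t(g_t\cdot x)$ be one filled cluster. Put $b[h]=\operatorname{Cov}(u_0,u_h)$ for $h\neq0$, and $b[0]=-q^2$. Then

$$\operatorname{Cov}(W[i],W[j])=q\sum_t\vartheta_t\,\mathbb E\big(Y[i-t]Y[j-t]\big)+\sum_{t,s}b[s-t]\,\vartheta_t\vartheta_s\,\mathbb EY[i-t]\,\mathbb EY[j-s].$$

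For $h=j-i$, the Lipschitz property turns this into

$$q\vartheta_i\big(\bar kA_x+Q_x(F_C+\tilde F_C)\big)[h]+\vartheta_i^2\big(b\,Q_x\lambda_C\tilde\lambda_C\big)[h]+O(e^{-c|h|}/n).$$

Thus $\|\Delta_2\|^2=O(n)$ in general. For twins satisfying (A.3), the main terms agree and $\|\Delta_2\|^2=O(1/n)$.

Since $Z$ is centered, mixing gives, for $k\in\{3,4\}$ and $i_1\le\dots\le i_k$,

$$|\mathbb EZ[i_1]\cdots Z[i_k]|=O\big(e^{-c\max(i_2-i_1,\ i_k-i_{k-1})}\big).$$

Hence $\|\mathbb EZ^{\otimes k}\|^2=O(n^{k-2})$ for these $k$. The same holds for $Z'$, because centering it changes each of the $n^k$ entries by $O(1/n)$.

For $k\ge5$, let $\bar Z$ be an independent copy of $Z$. For a constant $c_1$,

$$\|\mathbb EZ^{\otimes k}\|^2=\mathbb E\langle Z,\bar Z\rangle^k\le(c_1n)^{k-4}\,\mathbb E\langle Z,\bar Z\rangle^4=O(c_1^kn^{k-2}),$$

and likewise for $Z'$.

By Lemma A.3, a block has divergence $O(\sigma^{-2})$ in general, and $O(\sigma^{-4})$ for twins satisfying (A.3). Sum over the $B$ blocks and apply Pinsker's inequality. The total variation distance is at most $1/4$ when $N\le c\sigma^4$ in the first case, and when $N\le c\sigma^6$ in the second.

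*Step 3: exactly $N$ occurrences.* We modify each prior separately. Condition on the cluster positions and on all points other than the final optional point of each cluster. Let $v$ be the number of clusters and $K$ the number of points conditioned on. Put $D=2(N-K)-v$.

We have $\mathbb ED=0$ and $\mathbb Ev=N/\bar k$, and both variances are $O(N)$ by mixing. So for some constant $\kappa$, we have $|D|\le\kappa\sqrt v\le v$ with probability at least $0.99$. On this event, let a uniformly random set of exactly $N-K$ of the $v$ optional points be present. Off this event, use a fixed placement.

To bound the effect, we follow the expansion of Han and Niles-Weed [11]. Let $f_1,f_0$ be the densities of the noisy interval of an optional point when it is present or absent. Put $\bar f=(f_0+f_1)/2$ and $\psi=(f_1-f_0)/(2\bar f)$. Then $\int\psi\bar f=0$, and

$$\theta:=\int\psi^2\bar f\le\mathrm{TV}(f_0,f_1)=O(1/\sigma).$$

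Let $\varsigma\in\{\pm1\}^v$ have sum $D$. The conditional likelihood ratio of the modified to the original observation is the average of $\prod_i(1+\varsigma_i\psi(y_i))$ over permutations of $\varsigma$, where $y_i$ is the $i$th interval. By orthogonality,

$$\chi^2=\sum_{j=1}^v\theta^j\binom vj^{-1}e_j(\varsigma)^2,$$

where $e_j$ is the elementary symmetric polynomial.

For complex $z$, we have $|\prod_i(1+z\varsigma_i)|\le\exp(|Dz|+v|z|^2/2)$. Cauchy's estimate on $|z|=\sqrt{j/v}$ gives $e_j^2\le(v/j)^je^{(2\kappa+1)j}$. Since $\binom vj\ge(v/j)^j$, we get $\chi^2=o(1)$.

Each modification therefore moves the observation by at most $0.01+o(1)$ in total variation. The modified priors are supported on placements, as required. ∎

**Proof of Lemma A.2.** Since $\gamma_c(x,x')>0$, the objects $R,R',\alpha,\alpha',T$ of Appendix A are available. Call a pair of clusters of equal length *balanced* if $\lambda_C=\alpha\Phi$ and $\lambda_{C'}=\alpha'\Phi$ for a common polynomial $\Phi$. Its *defect* is

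$$RF_C-R'F_{C'} .$$

By (A.1), a balanced pair with zero defect has equal expected sizes and satisfies (A.3).

Concatenation preserves balance, and defects add. Indeed, if the first pair has length $\ell_1$, the cross terms are $z^{\ell_1}\tilde\Phi_1\Phi_2$ times $\alpha\tilde\alpha$ or $\alpha'\tilde\alpha'$, and they cancel by (A.1).

The *basic pair* consists of two optional points of length $T$, whose positions have laws $\alpha$ and $\alpha'$. It is balanced with zero defect. We first build two corrections, and then a dense pair whose defect they cancel. Below, $n$ is a large integer that does not depend on $\sigma$.

*Step 1: a correction that is small in $\ell^1$.* There is $c>0$, independent of $n$, with the following property. Let $E,E'$ be real polynomials with exponents in $[T-a,n+T]$ and $[T-a',n+T]$, respectively, and with $\|E\|_1,\|E'\|_1\le cn$. Then some balanced pair of length $4Tn$ has defect $RE-R'E'$.

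Concatenate $4n$ basic pairs, and call their intervals slots. By (A.2), each exponent of $E$ can be written as

$$t=hT+j_2-j_1,\qquad 1\le h\le n,\quad 0\le j_1,j_2\le a.$$

Choose $n$ disjoint pairs of slots with index difference $h$. This is possible because $h\lfloor4n/2h\rfloor\ge n$.

In each chosen pair of slots of $C$, add $\delta$ to the probabilities of the outcomes $(j_1,j_2)$ and (empty, empty). Subtract $\delta$ from those of $(j_1,\text{empty})$ and $(\text{empty},j_2)$. Keep different pairs independent. This is allowed if $|\delta|\le\min_j\alpha[j]^2/4$. It preserves $\lambda_C$ and adds $n\delta z^t$ to $F_C$.

If $E\ne0$, choose $t$ with probability $|E[t]|/\|E\|_1$ and take $\delta=\operatorname{sign}(E[t])\|E\|_1/n$. This adds exactly $E$ to $F_C$. Treat $C'$ in the same way.

*Step 2: a correction that is small in $\ell^2$.* Let $H$ be a real polynomial with exponents in $[T,n]$ and $\|H\|_2\le n/(32T)$. Then some balanced pair of length $4Tn$ has defect $R\alpha\tilde\alpha H$.

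Choose $d$ uniformly from $\{-T,\dots,T-1\}$, and fix $j_1,j_2\in\{0,\dots,T\}$ with $j_2-j_1=d$. Put

$$c_h=\frac{16T\,H[2Th+d]}{2n-h}\quad(1\le h\le n),\qquad c_h=0\text{ otherwise}.$$

Let $\hat c(\omega)=\sum_hc_he^{-\mathrm ih\omega}$ and $\beta=\frac1{2\pi}\int_0^{2\pi}|\hat c|$. By Parseval's identity, $\beta\le1/2$. Draw $\omega$ with density proportional to $|\hat c|$, and an independent uniform phase $\phi$. Set

$$\xi_s=\cos(s\omega+\phi),\qquad\zeta_s=2\beta\cos(s\omega+\phi+\arg\hat c(\omega)),$$

or set both to zero if $\beta=0$. Given $d$, these variables are centered, lie in $[-1,1]$, and satisfy $\mathbb E\xi_s\zeta_{s+h}=c_h$ for all $h\in\mathbb Z$.

Define random sets $B_+$ and $B_-$ as follows. Given the variables above, and independently for $0\le s<2n$, include one of the following:

- the point $2Ts+j_1$, with probability $(1+\xi_s)/4$;
- the point $2Ts+j_2$, with probability $(1\pm\zeta_s)/4$;
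- no point, with the remaining probability.

Both sets are $T$-separated, and $\lambda_{B_+}=\lambda_{B_-}$. For indices $s<s+h$, the only expected product that depends on the sign is $\pm\mathbb E\xi_s\zeta_{s+h}/16$, because $c_{-h}=0$. Therefore

$$F_{B_+}-F_{B_-}=\frac1{2T}\sum_d\sum_{h=1}^n(2n-h)\frac{c_h}8\,z^{2Th+d}=H .$$

Move the points of $B_+$ by independent offsets of law $\alpha$, and those of $B_-$ by independent offsets of law $\alpha'$. By (A.1) and (A.2), the resulting pair is as claimed.

*Step 3: the dense pair.* Take stationary placements of density $Lp=\gamma_c(x,x')$ satisfying (III.2), so that $RF=R'F'$. Restrict each to $[0,n)$, and shift it as a whole by an offset of law $\alpha$ or $\alpha'$, respectively. This is a balanced pair of length $n+T$ and expected size $np$. Writing $f_n=\sum_t(n-t)_+f[t]z^t$ for a series $f$, its defect is

$$D_0=RF_n-R'F_n' .$$

Since $R,R'$ are coprime, $UR+U'R'=1$ for some real Laurent polynomials $U,U'$. The series $\Gamma=UF'+U'F$ has bounded coefficients, and

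$$F=R'\Gamma,\qquad F'=R\Gamma .$$

Comparing lowest exponents shows that $\Gamma$ has no term below $z^{2L+r}$. Put $E_0=R'\Gamma_n-F_n$ and $E_0'=R\Gamma_n-F_n'$. Then

$$-D_0=RE_0-R'E_0',$$

and the exponents of $E_0,E_0'$ lie in the ranges required in Step 1.

Let $\dot R'=\sum_jjR'[j]z^j$, and let $\Gamma_{<n}$ be the part of $\Gamma$ with exponents below $n$. We have

$$E_0[t]=\sum_jR'[j]\big((n-t+j)_+-(n-t)_+\big)\Gamma[t-j].$$

This is bounded, and it equals $(\dot R'\Gamma_{<n})[t]$ when $|t-n|>r$. Hence $\|E_0-\dot R'\Gamma_{<n}\|_1=O(1)$.

On the unit circle, $\alpha\tilde\alpha=R'|w|^2$ and $w\neq0$. Since $R'\ge0$ there, $\dot R'$ vanishes at each zero of $\alpha\tilde\alpha$ on the circle. Consequently $\dot R'\alpha\tilde\alpha/(\alpha\tilde\alpha+s)\to\dot R'$ uniformly on the circle as $s\downarrow0$. Taking a Fejér mean of $\dot R'/(\alpha\tilde\alpha+s)$, we find for each $\eta>0$ a real Laurent polynomial $V$ with

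$$|\dot R'-\alpha\tilde\alpha V|\le\eta\quad\text{on the unit circle}.$$

Let $H$ be the part of $V\Gamma_{<n}$ with exponents in $[T,n]$. This discards $O_\eta(1)$ coefficients, each of size $O_\eta(1)$. Put $E=E_0-\alpha\tilde\alpha H$, whose exponents still lie in $[T-a,n+T]$. Since $\|\Gamma_{<n}\|_2=O(\sqrt n)$, Parseval's identity and the Cauchy–Schwarz inequality give

$$\|E\|_1\le c_2\eta n+O_\eta(1),\qquad\|H\|_2=O_\eta(\sqrt n),$$

with $c_2$ independent of $\eta$. Define $E',H'$ symmetrically. By (A.1),

$$-D_0=RE-R'E'+R\alpha\tilde\alpha\,(H-H').\tag{A.4}$$

*Step 4: assembly.* Choose an integer $K$ with $LpK/(K+8T)>\gamma$. Then choose $\eta$ small and $n$ large, so that Step 1 applies to $KE,KE'$ and Step 2 applies to $K(H-H')$.

Concatenate $K$ dense pairs, these two corrections, and one basic pair. By (A.4), the total defect is zero. The length is $\ell=K(n+T)+8Tn+T$, and $\bar k\ge Knp$. Thus $L\bar k/(\ell+1)>\gamma$ for large $n$. ∎

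### D. Proof of Proposition V.1

The coefficients of $A_x$ and $Q_x$ are polynomials in $(\rho,x)$. Extend them to complex $x$ and complex $\rho$ with $\sum_g\rho(g)=1$. Call $(\rho,x)$ *good* if both of the following hold:

- The $L$ equations $A_v=A_x$ have exactly $2^L$ solutions $v\in\mathbb C^L$, each with invertible Jacobian and non-vanishing discrete Fourier transform (DFT).
- If $v,v'$ are solutions with $v'\neq\pm v$, then they are not circular translates of each other, and $z^{L-1}Q_v$ and $z^{L-1}Q_{v'}$ have no common root.

**Lemma A.4.** *For $L\ge3$, the pairs that are not good lie in a proper algebraic subset.*

Let $\Omega_\rho$ be the set of real $x$ for which $(\rho,x)$ is good. By the lemma, for $\rho$ outside a proper algebraic subset of the simplex, the complement of $\Omega_\rho$ lies in a proper algebraic subset. The mass $x(1)$ is nonzero on $\Omega_\rho$.

*Item 1.* Every solution satisfies $v(1)^2=A_x(1)=x(1)^2$, so exactly $2^{L-1}$ solutions have $v(1)=x(1)$. The non-real ones come in conjugate pairs. Since $x$ is real, there is a second real one, and it is a twin. Goodness depends only on $(\rho,A_x)$, so all twins lie in $\Omega_\rho$.

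*Item 2.* The map $x\mapsto A_x$ is locally injective at each point of $\Theta$. So a limit of twin pairs in $\Theta$ consists of two distinct signals, and by goodness they are twins. The set of twin pairs is therefore compact.

By compactness of stationary placements, $\gamma_c(x,x')$ is upper semicontinuous, so its supremum is attained. Goodness gives $Q_x\neq Q_{x'}$, and Proposition III.4 gives $\gamma_c(\Theta)<1/2$.

Since $\Theta$ has interior, it contains different orbits of equal mass. Theorem IV.1 now yields every claimed bound except $N^*\lesssim\sigma^6$. For that bound, sum the third-order linear autocorrelation of $X$ over lags in given residue classes modulo $L$. The result is the circular third-order autocorrelation of $x$. It determines the orbit of a real signal with non-vanishing DFT [13], so Proposition IV.2 applies.

*Item 3.* The first assertion follows from Proposition III.4, because $Q_x,Q_{x'}$ have no common root and do not vanish at $1$. Twins have the same sum and the same squared norm $A_x[0]$. So if $\|x-\bar x\mathbf 1\|<\bar x$, the same holds for $x'$. Both signals then have positive entries, and so do their means. ∎

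**Proof of Lemma A.4.** The good set is constructible, by Chevalley's theorem. It therefore suffices to show that it contains a nonempty Euclidean open set.

Take $\rho=\delta_0$ and $x=\prod_{i=1}^{L-1}(z-\zeta_i)$ with generic roots. The solutions of $v\tilde v=x\tilde x$ are the root flips familiar from phase retrieval [12]:

$$\pm x_I,\qquad x_I=\prod_{i\notin I}(z-\zeta_i)\prod_{i\in I}(1-\zeta_iz),\qquad I\subset\{1,\dots,L-1\}.$$

Their DFTs do not vanish. Their Jacobians are invertible: $x_I\tilde u+u\tilde x_I=0$ forces $x_I$ to divide $u$, and then $u=0$. They all share the product of their first and last entries. For generic roots, the $L$ products of circularly adjacent entries of $x_I$ are distinct, so no solution is a nontrivial translate of another.

At $\rho=\delta_0$, the equation $A_v=0$ forces $v=0$. By homogeneity, $\|A_v\|\ge c\|v\|^2$ for all $\rho$ near $\delta_0$, so solutions stay bounded. By the implicit function theorem, near $(\delta_0,x)$ they form $2^L$ continuous branches with the properties just checked. Having no common root is an open condition there, so it remains to verify it at one nearby point.

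Take $\rho=(1-s)\delta_0+s\delta_1$ with $s>0$ small. The difference between $v$ translated by one step and $v$ itself is

$$D_v=(z-1)v-v[L-1](z^L-1),$$

and $A_v=Q_v+s(1-s)D_v\tilde D_v$. At a common root of $Q_v$ and $Q_{v'}$, two solutions therefore have equal values of $D\tilde D$.

Suppose this happens for two branches $I\neq I'$ along a sequence $s\to0$. Then $x_I$ and $x_{I'}$ have equal values of $D\tilde D$ at some root of $x\tilde x$. Replace $x$ by the monic multiple of $x_{I'}$, whose roots are also generic. After relabelling and using the symmetry $z\mapsto1/z$, we may assume that $I'=\emptyset$, $I\neq\emptyset$, and the root is $\zeta_1$.

At a root of $v\tilde v$, direct expansion gives $D_v\tilde D_v=z^{-L}(z^L-1)B_v$, where

$$B_v=v[L-1](z-1)\big(v+z^{L-1}\tilde v\big)-v[L-1]^2(z^L-1).$$

The difference $B_x(\zeta_1)-B_{x_I}(\zeta_1)$ is a polynomial in the roots. To see that it is nonzero, set $\zeta_2=\dots=\zeta_{L-1}=0$ and $\zeta_1=\zeta$. Then

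$$B_x(\zeta)=\zeta+\zeta^2-\zeta^3-\zeta^L .$$

If $I\neq\{1\}$, then $x_I[L-1]=0$ and $B_{x_I}=0$. If $I=\{1\}$, then

$$B_{x_I}(\zeta)=-\zeta^{L-1}(\zeta-1)(1-\zeta^2)-\zeta^2(\zeta^L-1),$$

which is divisible by $\zeta^2$ because $L\ge3$. In both cases the difference has linear term $\zeta$. It is therefore nonzero for generic roots, a contradiction. ∎

### E. Proof of Proposition V.3

Let $x=(2,3,-2)$ and $x'=(-1,0,4)$. Both have mass $3$ and $A=17-4(z^2+z^{-2})$. Their means are $(0,3,0)$ and $(\frac32,0,\frac32)$, so (III.2) reads

$$F=\tfrac14(z+z^{-1})^2F' .$$

Since $F$ has no term below $z^6$, the second placement must be $8$-separated. Its density is then at most $3/8$. Equality is attained by a uniformly shifted $8\mathbb Z$ for $x'$, and the same lattice with independent uniform $\pm1$ offsets for $x$. Thus $\gamma_c=3/8$.

The sums of cubes of the two signals are $27$ and $63$. Theorem IV.1 and Proposition IV.2 therefore settle every $\gamma\neq3/8$.

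Now let $\gamma=3/8$, so that $8N\le LM\le8N+2$. Put $b=\lceil\sigma^{2/3}\rceil$.

**Upper bound.** Pad $y$ by zeros, and define

$$h[t]=3y[t-1]y[t+1]+4y[t],$$

$$\Lambda_1=\sum_ty[t]\big(y[t+4]+y[t+5]\big),\qquad\Lambda_2=\sum_t\sum_{k=1}^bh[t]\,y[t+8k].$$

Let $s[t]$ indicate the centers of the occurrences. Under both signals, $\mathbb Ey[t-1]y[t+1]=-4s[t]$, and parts of $y$ at distance at least $3$ are independent.

Under $x$ we have $\mathbb Ey[t]=3s[t]$ and $\mathbb Eh[t]=0$. So $\mathbb E\Lambda_1=\mathbb E\Lambda_2=0$ for every placement. Under $x'$,

$$\mathbb Ey[t]=\tfrac32\big(s[t-1]+s[t+1]\big),\qquad\mathbb Eh[t]=6s[t-1]-12s[t]+6s[t+1].$$

Let $K$ count the gaps between consecutive centers that equal $6$ or $7$. Then $\mathbb E\Lambda_1=9K/4$. The $N-1$ gaps sum to at most $8N-1$, so at most $3K+7$ of them differ from $8$.

A center followed by $b$ gaps equal to $8$ contributes $18b$ to $\mathbb E\Lambda_2$. Any other center contributes at least $-18b$. Hence

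$$\mathbb E\Lambda_2\ge18b\big(N-2b(3K+8)\big).$$

Take $N\ge64b$. If $K>N/(24b)$, then $\mathbb E\Lambda_1\ge3N/(32b)$. Otherwise, $\mathbb E\Lambda_2\ge9bN$.

By finite-range dependence, $\operatorname{Var}\Lambda_1=O(N\sigma^4)$. For $\Lambda_2$, split $h$ and $y$ into their means and centered parts. The sums with one centered factor have variance $O(Nb^2\sigma^4)$. In the sum with two centered factors, two terms are uncorrelated unless each of their four indices is within $4$ of another. Each term thus has $O(1)$ correlated partners, each with covariance $O(\sigma^6)$. Altogether $\operatorname{Var}\Lambda_2=O(Nb\sigma^6)$.

Decide for $x'$ if $\Lambda_1>N/(20b)$ or $\Lambda_2>4bN$. By Chebyshev's inequality, the error probability is

$$O\Big(\frac{b^2\sigma^4}N+\frac{\sigma^6}{bN}\Big)=O(\sigma^{16/3}/N).$$

**Lower bound.** A *cell* has length $\ell=8b-8$ and contains $b$ points. It is the concatenation of two parts.

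- A *run* has length $8(b-9)+8$. Under $x'$ its points are $\xi+8k+1$ for $0\le k<b-9$, with $\xi$ uniform on $\{0,\dots,7\}$. Under $x$, each point is also moved by its own uniform $\pm1$ offset.
- A *connector* has length $56$. Under $x'$ its nine points are $1,7,\dots,49$. Under $x$, they are moved together by one uniform $\pm1$ offset.

A *block* consists of $b$ independent cells, shifted together by $v$ uniform on $\{0,\dots,\ell-1\}$. It is $6$-separated, has $b^2$ points, and has length $n=(b+1)\ell\le8b^2$.

Use $\lfloor N/b^2\rfloor$ independent blocks, followed by the remaining points at spacing $8$. This is a placement. The remaining points contribute divergence $O(b^2/\sigma^2)=o(1)$.

Condition on $v$ and on the offsets $\xi$ of a block. The two noiseless blocks then have the same mean. Each is a sum of independent pieces on the same disjoint intervals, of length at most $56$. Center both blocks by their common unconditional mean, and apply Lemma A.3.

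An entry of $\Delta_k$ vanishes unless two of its indices are within $56$ of each other. Thus $\Delta_1=0$ and $\|\Delta_k\|^2\le c_3^kn^{k-1}$ for a constant $c_3$. The terms with $k\ge4$ contribute $O(n^3/\sigma^8)=O(\sigma^{-4})$.

Let $U_{ij}$ be the difference of the conditional covariances of entries $i$ and $j$. Inside a run, averaging over $\xi$ averages one piece over all its shifts. The two pieces have the same mean and the same expected autocorrelation, so this average is zero. Hence $\mathbb E[U_{ij}\mid v]=0$ unless $i-v$ is within $64$ of a multiple of $\ell$. That event has probability $O(1/b)$. The $O(n)$ nonzero entries of $\Delta_2$ are therefore $O(1/b)$, and $\|\Delta_2\|^2=O(1)$.

By symmetry, it remains to consider entries $\Delta_3[i,j,k]$ with $|i-j|\le56$. There are $O(nb)$ of them with $|k-i|\le3\ell$, and they are bounded. Each of the other $O(n^2)$ entries is the expectation of $U_{ij}$ times the conditional mean of entry $k$. Given $v$, these two factors depend on different cells and are independent, so the entry is $O(1/b)$. Thus

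$$\|\Delta_3\|^2=O(nb+n^2/b^2)=O(b^3)=O(\sigma^2).$$

Each block has divergence $O(\sigma^{-4})$, and the total is $O(N\sigma^{-16/3})+o(1)$. Le Cam's method gives $N^*\gtrsim\sigma^{16/3}$. ∎
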